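# The optimal number of outer iterations for saddle point problems with the two-sided Polyak–Łojasiewicz condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study saddle point problems with the two-sided Polyak–Łojasiewicz (PL) condition and nested methods for them, in which outer iterations evaluate $\nabla_xf$ and inner iterations evaluate $\nabla_yf$. Muratidi and Stonyakin [1] proposed stopping rules for both loops. When all Lipschitz constants coincide, their bound on the number of outer iterations is $O(\kappa_1\kappa_2\log(1/\varepsilon))$, where $\kappa_1,\kappa_2$ are the condition numbers in $x$ and $y$. To our knowledge, no smaller bound on the number of evaluations of $\nabla_xf$ has appeared for this class. We keep both rules and reduce the bound to $O(\kappa_1\sqrt{\kappa_2}\log(1/\varepsilon))$ with no loss of accuracy. We then prove that this order is optimal, including the logarithm. In high dimension no deterministic method needs fewer evaluations of $\nabla_xf$, however large its budget of function values and evaluations of $\nabla_yf$.

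## 1. Problem statement

Consider the problem $\min_x\max_yf(x,y)$ on a product of Euclidean spaces. Put
$$g(x)=\max_yf(x,y),\qquad h(y)=\min_xf(x,y).$$
We assume that these extrema are attained and that a saddle point exists. We write $g^*=\min g$ and $X^*=\operatorname{Argmin}g$. The function $f$ satisfies the two-sided PL condition [3]
$$\|\nabla_xf(x,y)\|^2\ge2\mu_1(f(x,y)-h(y)),\qquad\|\nabla_yf(x,y)\|^2\ge2\mu_2(g(x)-f(x,y)),\tag{1}$$
and the Lipschitz conditions
$$\begin{aligned}\|\nabla_xf(x,y)-\nabla_xf(x',y')\|&\le L_{11}\|x-x'\|+L_{12}\|y-y'\|,\\ \|\nabla_yf(x,y)-\nabla_yf(x',y')\|&\le L_{12}\|x-x'\|+L_{22}\|y-y'\|.\end{aligned}\tag{2}$$
The estimates involve the quantities
$$\kappa_1=\frac{L_{11}}{\mu_1}\ge1,\qquad\kappa_2=\frac{L_{22}}{\mu_2}\ge1,\qquad\nu=\frac{L_{12}}{\sqrt{L_{11}\mu_2}},\qquad L=L_{11}+\frac{L_{12}^2}{\mu_2}=L_{11}(1+\nu^2).$$
An *outer call* returns $\nabla_xf(x,y)$. An *inner call* returns $f(x,y)$ and $\nabla_yf(x,y)$. We count the two kinds separately. The number $C_1$ is an upper bound for $g(x_0)-g^*$.

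## 2. Examples of problems in the class

The improvement below concerns large $\nu$.

### 2.1. Example 1

If $L_{11}=L_{12}=L_{22}$, as is usually assumed, then $\nu=\sqrt{\kappa_2}$.

### 2.2. Example 2

For the robust least squares function $\|Ax-y\|^2-\lambda\|y-y_0\|^2$ with $\lambda>1$, we have $L_{11}=2\|A\|^2$, $L_{12}=2\|A\|$ and $\mu_2=2(\lambda-1)$. Thus $\nu=(\lambda-1)^{-1/2}$.

### 2.3. Example 3

The nonconvex–nonconcave test problem of [1] is treated there with $L_{11}=8$, $L_{12}\le L_{22}=28$, $\mu_1=1/16$ and $\mu_2=1/14$. Taking $L_{12}=28$ gives $\kappa_1=128$ and $\nu^2=1372$.

## 3. Aim of the paper

Building on [2], the paper [1] applies the gradient method to $g$. For a tolerance $\gamma>0$, it stops the inner and the outer loop, respectively, when
$$\|\nabla_yf(x,y)\|\le\mu_2\gamma,\tag{3}$$
$$\|\nabla_xf(x,y)\|\le\sqrt6\,L_{12}\gamma.\tag{4}$$
Its main result, Theorem 3, gives a point within $\sqrt{14}L_{12}\gamma/\mu_1$ of a solution after at most
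$$\Big\lceil\kappa_1(1+\nu^2)\ln\frac{C_1\mu_1}{6L_{12}^2\gamma^2}\Big\rceil\tag{5}$$
outer iterations.

Other work lowers the total cost but not this count. In the setting of Example 1 and up to logarithms, alternating descent–ascent [3] makes $\kappa_1\kappa_2^2$ calls of each kind. The proximal method of [5] and restarts of the smoothed method of [6] (see [7]) make $\kappa_1\kappa_2$ calls of each kind. The outer loop of the recent method [8] has the same rate as gradient descent with step of order $1/L$.

Lower bounds are known for PL minimization [9], for the one-sided PL condition [10] and for problems strongly concave in $y$ [11]. The minimax instances in [10, 11] are not required to satisfy the PL condition in $x$. Separate counts of partial gradients have been studied for convex–concave problems [12].

Our aim is to find the true number of outer calls. Theorem 3 below replaces $\nu^2$ in (5) by $O(\nu)$ under the same rules (3), (4). Theorem 4 gives a matching lower bound for $\nu\le\kappa_2$, a range that contains Example 1.

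The upper bound uses known tools: the inexact oracle of [14] and acceleration on proximal subproblems [15, 16]. The main new ingredient is the hard function of Section 6.

## 4. The fast gradient method with inexact information and its use in saddle point problems

In Sections 4 and 5 we assume $\nu\ge1$. Otherwise (5) already has the order $\kappa_1\log(1/\varepsilon)$, which is optimal for PL minimization [9]. The following lemma is the gradient flow argument of [13].

**Lemma 1.** *Let $F$ have a Lipschitz gradient and satisfy $\|\nabla F\|^2\ge2\mu(F-F^*)$, where $F^*=\inf F$. Let $\Delta=F(x)-F^*$. For each $a\in[0,1]$ there is $z$ with $F(z)-F^*=a^2\Delta$ and $\|z-x\|\le(1-a)\sqrt{2\Delta/\mu}$.*

*Proof.* Along the flow $\dot z=-\nabla F(z)$ from $x$, the value $F-F^*$ tends to zero. While it is positive, $-\frac{d}{ds}\sqrt{F-F^*}\ge\sqrt{\mu/2}\,\|\dot z\|$. Take a point of the trajectory or its limit. ∎

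By (1) and (2), for all $x,y,z$,
$$0\le g(z)-f(z,y)\le\frac1{2\mu_2}\big(\|\nabla_yf(x,y)\|+L_{12}\|z-x\|\big)^2.\tag{6}$$
Hence $\nabla g(x)=\nabla_xf(x,y)$ for every maximizer $y$ of $f(x,\cdot)$. By Lemma 1, any $y$ lies within $\|\nabla_yf(x,y)\|/\mu_2$ of a maximizer. This yields the following known facts [1, 3, 4].

- The gradient of $g$ is $L$-Lipschitz.
- The function $g$ satisfies the PL condition with constant $\mu_1$, because $h\le g^*$.
- If $y$ satisfies (3), then $\widetilde\nabla g(x)=\nabla_xf(x,y)$ differs from $\nabla g(x)$ by at most $L_{12}\gamma$.

Put
$$\delta=\mu_2\gamma^2,\qquad m=\Big\lceil\sqrt{8(1+\nu^2)}\Big\rceil\ge4.$$
Fix a point $\bar x$ and let $F(z)=g(z)+\frac{L_{11}}2\|z-\bar x\|^2$. Starting from $x_0=v_0=\bar x$, perform for $k=1,\dots,m$ the steps
$$\begin{aligned}u_k&=(1-\alpha_k)x_{k-1}+\alpha_kv_{k-1},\\ v_k&=v_{k-1}-a_k\big(\widetilde\nabla g(u_k)+L_{11}(u_k-\bar x)\big),\\ x_k&=(1-\alpha_k)x_{k-1}+\alpha_kv_k.\end{aligned}\tag{7}$$
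Here $a_k=\frac k{4L}$, $A_k=\sum_{i\le k}a_i=\frac{k(k+1)}{8L}$ and $\alpha_k=a_k/A_k$.

Let $y_k$ be the point used in $\widetilde\nabla g(u_k)$. The function $f(\cdot,y_k)+\frac{L_{11}}2\|\cdot-\bar x\|^2$ is convex and has a $2L_{11}$-Lipschitz gradient. By (3) and (6), its tangent $l_k$ at $u_k$ satisfies
$$l_k(z)\le F(z)\le l_k(z)+L\|z-u_k\|^2+\delta.$$
We have $x_k-u_k=\alpha_k(v_k-v_{k-1})$ and $A_kL\alpha_k^2\le\frac12$. Also, $v_k$ minimizes $a_kl_k+\frac12\|\cdot-v_{k-1}\|^2$. Therefore, for every $z$,
$$\begin{aligned}A_kF(x_k)&\le A_{k-1}l_k(x_{k-1})+a_kl_k(v_k)+\tfrac12\|v_k-v_{k-1}\|^2+A_k\delta\\&\le A_{k-1}F(x_{k-1})+a_kF(z)+\tfrac12\|z-v_{k-1}\|^2-\tfrac12\|z-v_k\|^2+A_k\delta.\end{aligned}$$
Summing, and using $\sum_{i\le k}A_i=A_k(k+2)/3\le A_km/2$, we obtain
$$A_k(F(x_k)-F(z))+\tfrac12\|z-v_k\|^2\le\tfrac12\|z-\bar x\|^2+A_km\delta/2.\tag{8}$$

The choice of $m$ gives $1/L_{11}\le A_m\le2/L_{11}$. Hence $g(x_m)\le g(z)+L_{11}\|z-\bar x\|^2+m\delta/2$ for all $z$. Take $z$ from Lemma 1, applied to $g$ at $\bar x$ with $a=\rho:=2\kappa_1/(2\kappa_1+1)$. Since $\rho^2+2\kappa_1(1-\rho)^2=\rho$,
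$$g(x_m)-g^*\le\rho\,(g(\bar x)-g^*)+m\delta/2.\tag{9}$$

## 5. Stopping rules

The last term in (9) is the error accumulated by acceleration. We remove it with ordinary gradient steps, which make a definite amount of progress as long as the outer rule fails.

### 5.1. Criterion for the outer subproblem

If (3) and (4) both hold, then (1) and $\mu_1\mu_2\le L_{12}^2$ give
$$g(x)-g^*\le g(x)-h(y)\le\frac{3L_{12}^2\gamma^2}{\mu_1}+\frac{\mu_2\gamma^2}2\le\varepsilon:=\frac{7L_{12}^2\gamma^2}{2\mu_1}.\tag{10}$$

Suppose instead that (3) holds and (4) fails. Let $d=\widetilde\nabla g(x)$ and $x^+=x-d/L$. Then
$$g(x)-g(x^+)\ge\frac{\|d\|^2}{2L}-\frac{L_{12}\gamma\|d\|}L\ge\frac{\|d\|^2}{11L}\ge\frac{3\delta}{11}.\tag{11}$$
We used $\frac12-\frac1{\sqrt6}>\frac1{11}$ and $L\le2L_{12}^2/\mu_2$.

### 5.2. Criterion for the inner subproblems

For fixed $x$ we use the steps $y^+=y+\nabla_yf(x,y)/L_{22}$. Each multiplies $g(x)-f(x,y)$ by at most $1-1/\kappa_2$, and $\|\nabla_yf\|^2\le2L_{22}(g-f)$. Thus, if the initial gap is at most $\Gamma\ge\delta$, rule (3) holds after at most
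$$\lceil\kappa_2\ln(2\kappa_2\Gamma/\delta)\rceil\tag{12}$$
steps.

### 5.3. The final scheme

The scheme runs in cycles. The first cycle starts at the initial point.

1. From the current point $\bar x$, make the $m$ steps (7).
2. From $x_m$, make $2m$ steps $x^+=x-\widetilde\nabla g(x)/L$. The result is the next $\bar x$.

Before each outer call, the inner method starts from the previous $y$ and runs until (3) holds. If (4) holds at an outer call, the scheme stops and returns the queried point. It uses neither $\mu_1$ nor $C_1$.

Let $\Delta_s$ be the value of $g-g^*$ after $s$ complete cycles. By (9) and (11),
$$\Delta_{s+1}\le\rho\Delta_s-m\delta/22.\tag{13}$$

#### 5.3.1. Theorem 1

> **Theorem 1.** Let $\Gamma_0=C_1+m\delta/2$. Every inner loop after the first stops within $\lceil\kappa_2\ln(4\kappa_2m^2\Gamma_0/\delta)\rceil$ steps. The first obeys (12) with $\Gamma=\max\{\delta,\ g(x_0)-f(x_0,y_0)\}$.

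*Proof.* By (13), $g(\bar x)-g^*\le C_1$ in every cycle. Taking $z=\bar x$ in (8) gives $\|v_k-\bar x\|^2\le4\Gamma_0/L_{11}$. The same bound holds for the convex combinations $u_k$ and $x_k$. By (9) and (11), each ordinary step has squared length at most $11\Gamma_0/L$.

So consecutive outer points are within $4\sqrt{\Gamma_0/L_{11}}$ of each other. By (6), the initial inner gap is at most $\delta+16\nu^2\Gamma_0\le2m^2\Gamma_0$. Apply (12). ∎

#### 5.3.2. Theorem 2

> **Theorem 2.** Let $b=(2\kappa_1+1)m\delta/22$. Rule (4) is met after at most
> $$3m\big(1+(2\kappa_1+1)\ln(1+C_1/b)\big)\le3m+66C_1/\delta$$
> outer calls.

*Proof.* If $s$ cycles are completed, (13) gives $b\le\Delta_s+b\le\rho^s(C_1+b)$. It remains to use $\ln(1/\rho)\ge1/(2\kappa_1+1)$ and $\ln(1+a)\le a$. ∎

#### 5.3.3. Theorem 3

> **Theorem 3.** Let $\varepsilon<C_1$ be given by (10). Run the scheme until (4) holds or until it has made
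> $$N_*=3\Big\lceil\sqrt{8(1+\nu^2)}\Big\rceil\,\Big\lceil(2\kappa_1+1)\ln\frac{C_1}{\varepsilon}\Big\rceil$$
> outer calls; in the second case return the last $\bar x$. Then the output $\hat x$ satisfies
> $$g(\hat x)-g^*\le\varepsilon,\qquad\operatorname{dist}(\hat x,X^*)\le\frac{\sqrt7\,L_{12}\gamma}{\mu_1}.$$

*Proof.* If (4) stops the scheme, use (10). Otherwise $s=N_*/(3m)$ cycles are completed, and (13) gives $\Delta_s\le\rho^sC_1\le\varepsilon$. The distance bound is Lemma 1 with $a=0$. ∎

## 6. The number of outer calls cannot be improved

This section has its own notation. Fix even integers $T,n\ge2$ and an integer $J\ge1$. We build a function with $J$ levels. To pass level $\ell$, a method must discover a coordinate $\theta_\ell$, and it can do so along either of two chains.

- The first chain has $T$ links, each a bilinear path of length $n$.
- The second has $n$ links, each a PL chain of length $T$ in the minimizing variables.

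Either chain costs order $nT$ outer calls. They are joined so that a player who is stuck in one chain has a nonzero gradient in the other, which gives (1).

Chains and resisting oracles come from [17], and PL chains from [9]. Inserting one chain into the links of another follows [11]. The perspective-scaled chain of Lemma 2 is a variant of the block in [10].

The letters $c,C$ denote positive absolute constants. We write $a_\pm=\max\{\pm a,0\}$, coordinatewise for vectors.

A map is *tame* if its values, its derivative and the Lipschitz constant of its derivative are bounded by absolute constants. Sums, products and compositions of boundedly many tame maps are tame. If the $H_j$ are tame, so is $\frac1T\sum_{j\le T}H_j(\sqrt Tz_{j-1},\sqrt Tz_j)$, even for vector blocks $z_j$, because each block enters at most two summands.

### 6.1. A scalable PL chain

Let $\sigma$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. Put $\bar\sigma=1-\sigma$. Define
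$$\psi(a)=\begin{cases}1,&a\le-2,\\1-(a+2)^2/4,&-2\le a\le-1,\\(2-a)_+^2/12,&a\ge-1.\end{cases}$$
This function is tame and nonincreasing, and $\psi(0)=\frac13$. Direct calculation gives
$$|\psi'|\ge\tfrac16\ \text{ on }[-1,1],\qquad(\psi')^2=\psi/3\ \text{ on }[-1,\infty),$$
$$a\psi'(a)\le\psi(a),\qquad\psi(a)\le\psi(2a-2)\le6\psi(a).$$

Let $H(a,b)=1-\sigma(a)(1-\psi(b))$. For $p\in\mathbb R^T$, with the convention $p_0=+\infty$, set
$$\Phi_T(p)=\frac1T\sum_{j=1}^TH(\sqrt Tp_{j-1},\sqrt Tp_j),\qquad e_T(r,p)=\begin{cases}r^2\Phi_T(p/r),&r>0,\\0,&r\le0.\end{cases}$$

**Lemma 2.**

*(a) $\Phi_T$ is tame, takes values in $[0,1]$ and is nonincreasing in each coordinate. For $0<\alpha\le1$ we have $\Phi_T(\alpha p)\ge\Phi_T(p)/3$.*

*(b) $\nabla e_T$ is $C$-Lipschitz and $\|\nabla e_T\|\le Cr_+$. For $r>0$ we have $\partial_re_T\ge r\Phi_T(p/r)$.*

*(c) $\|p_--\nabla_pe_T\|^2\ge e_T/(36T)$.*

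*Proof.* (a) Only the last claim needs comment. It follows from $\sigma(\alpha a)\le\sigma(a)$ and $\psi(\alpha b)\ge\psi(b)/3$.

(b) Write $e_T=\sum_j\hat H(r/\sqrt T,p_{j-1},p_j)$, where $\hat H(\varrho,a,b)=\varrho^2H(a/\varrho,b/\varrho)$. A derivative of $H$ vanishes unless the differentiated variables lie in $[-2,2]$. Hence, for $\varrho>0$, the first derivatives of $\hat H$ are $O(\varrho)$ and the second derivatives are $O(1)$ almost everywhere. This proves the first two claims. The third follows from $a\partial_aH+b\partial_bH\le\sigma(a)\psi(b)\le H$.

(c) Let $r>0$ and $z=\sqrt Tp/r$. The $j$-th coordinate of $p_--\nabla_pe_T$ is at least
$$\frac r{\sqrt T}\big((z_j)_-+\sigma(z_{j-1})|\psi'(z_j)|\big).$$
At the first $j$ with $z_j<1$, this is at least $r/(6\sqrt T)$, while $e_T\le r^2$. If there is no such $j$, the squares of these bounds sum to $e_T/3$. ∎

### 6.2. A chain with bilinear links

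Let $x$ consist of $T$ blocks $x^j=(x^j_0,\dots,x^j_{n+1})$. Write $u_j=x^j_0$ and $v_j=x^j_{n+1}$, and put $v_0=+\infty$. Let $\mathbf k=(1,n^{-1/2},\dots,n^{-1/2},1)\in\mathbb R^{n+2}$, so that $\|\mathbf k\|^2=3$. Define
$$(Bx)^j_i=3\sqrt n\,\big(x^j_i/\mathbf k_i-x^j_{i-1}/\mathbf k_{i-1}\big),\qquad i=1,\dots,n+1.$$
Then $\|B\|\le6n$, the map $B$ is onto, and its kernel consists of the vectors whose blocks are multiples of $\mathbf k$. Telescoping and the Cauchy–Schwarz inequality give $\|x^j-v_j\mathbf k\|\le\|(Bx)^j\|$. Consequently
$$\|Bx\|\ge\|x\|-\sqrt3\|v\|,\qquad\|B^\top y\|\ge\|y\|.\tag{14}$$

For a large constant $M$ and $\beta=1/(40M)$, set
$$W(x,y)=\tfrac12\|x\|^2+\tfrac M2\|v\|^2+\langle Bx,y\rangle-\tfrac\beta2\|y\|^2,$$
$$\phi(x)=-\bar\sigma\Big(\frac{\|x\|^2}{8M^2}\Big)\sum_{j,i}x^j_i|x^j_i|+\frac1T\sum_jH(12M\sqrt Tv_{j-1},\sqrt Tu_j),$$
$$O(x)=\sigma\Big(\frac1T\sum_j\sigma(12M\sqrt Tv_j)\Big),\qquad Z(x,y)=\sigma\Big(\frac{\|x\|^2}{M^2+100\|v\|^2+100\beta^2\|y\|^2}\Big).$$
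For fixed $M$, the functions $\phi,O,Z$ are tame. For $Z$, note that the numerator and denominator are comparable wherever $\sigma'\ne0$.

**Lemma 3.** *There are absolute constants $M$ and $\eta_0>0$ such that:*

*(a) $Z+\|\nabla_yZ\|^2\le C\|\nabla_yW\|^2$.*

*(b) If $O<1$, $Z<1$ and $|a|,|b|\le\eta_0$, then $\|\nabla_x(W+\phi+aO+bZ)\|\ge c/\sqrt T$.*

*Proof.* (a) The left side is bounded. Where it is nonzero, $\|x\|\ge M/2$ and $\|v\|,\beta\|y\|\le\|x\|/7$. There (14) gives $\|\nabla_yW\|=\|Bx-\beta y\|\ge M/4$.

(b) First let $\|x\|\ge2M$. Since $Z<1$, either $\|v\|\ge\|x\|/20$ or $\beta\|y\|\ge\|x\|/20$.

In the first case, pairing $\nabla_xW$ with the kernel vector $(v_j\mathbf k)_j$ gives $\|\nabla_xW\|\ge M\|v\|/\sqrt3-\|x\|$. In the second, (14) gives $\|\nabla_xW\|\ge\|y\|-(1+M)\|x\|$. In both cases
$$\|\nabla_xW\|\ge(M/40-1)\|x\|.$$
On the other hand, $\|\nabla\phi\|\le A_0(\|x\|+M)\le2A_0\|x\|$ with $A_0$ independent of $M$. Fix $M$ so large that $\|\nabla_x(W+\phi)\|\ge\|x\|$. The claim follows for small $\eta_0$.

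Now let $\|x\|\le2M$, so that the cutoff in $\phi$ is inactive. Since $O<1$, there is a first $j$ with $12M\sqrt Tv_j<1$. Let $\partial$ be the derivative along $\mathbf k$ in block $j$, and put $w=\langle\mathbf k,|x^j|\rangle\ge|u_j|+|v_j|$. The bilinear term contributes nothing to $\partial$, and $H$ is nonincreasing in its first argument. Hence
$$\partial(W+\phi)\le-w+\frac1{12\sqrt T}-\frac{|\psi'(\sqrt Tu_j)|}{\sqrt T}\le-\frac w2-\frac1{12\sqrt T}.$$
The last step uses $|z|/2+|\psi'(z)|\ge1/6$ for all real $z$. Finally, $|\partial Z|\le Cw$ and $|\partial O|\le C/\sqrt T$, so these terms are absorbed for small $\eta_0$. ∎

### 6.3. The hard function

Level $\ell\in\{1,\dots,J\}$ has the following variables.

- Minimizing: $x_\ell$ as in Section 6.2, vectors $p_{\ell,1},\dots,p_{\ell,n}\in\mathbb R^T$, and $\theta_\ell\in\mathbb R$.
- Maximizing: $y_\ell$ as in Section 6.2, and $q_\ell\in\mathbb R^n$.

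Write $X=(x,p,\theta)$ and $Y=(y,q)$. We use the norm $\|z\|^2=\sum_\ell4^{-\ell}\|z_\ell\|^2$, which is Euclidean after rescaling the coordinates. Gradients are taken in this norm. Thus a gradient component at level $\ell$ is $4^\ell$ times the partial derivative.

Three more absolute constants are chosen in this order: a large $R$, a small $\eta$, and a small $\xi$. Omitting the level index on the variables, put
$$r=\bar\sigma\Big(\frac{\|q\|^2}{8R^2}\Big)q,\qquad s_i=\sigma(\sqrt nr_i),\qquad D_\ell=\sigma\Big(\frac1n\sum_{i=1}^ns_i\Big),$$
$$b_i=\sigma\big(2\Phi_T(2\sqrt np_i)\big),\qquad o_i=1-\bar\sigma(2\theta)b_i,\qquad\omega_\ell=\sigma(\theta_{\ell-1})\bar\sigma(\theta_\ell).$$
The conventions are $s_0=D_{\ell-1}$ and $o_0=D_0=\theta_0=1$. The map $q\mapsto r$ is the identity for $\|q\|\le2R$. It satisfies $\|r\|\le3R$, and its Jacobian is bounded independently of $R$.

Define the tame functions
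$$K_\ell=\frac1n\sum_{i=1}^n\Big[1-s_{i-1}\big(1-o_{i-1}\psi(\sqrt nr_i)\big)\Big],\qquad G_\ell=\psi(2\theta-2),$$
$$E_\ell=\sum_{i=1}^ne_T(\bar\sigma(\theta)r_i,p_i)+12e_1(D_\ell,\theta),$$
$$P_\ell=\omega_\ell\big(\phi(x)+\eta\psi(\theta)O(x)\big),\qquad Q_\ell=\eta\,\omega_\ell Z(x,y).$$
We also use
$$W_\ell=W(x,y),\qquad U_\ell=\tfrac12\|(p,\theta)_-\|^2,\qquad V_\ell=\tfrac12\operatorname{dist}^2\big(q,\{q'\ge0:\|q'\|\le R\}\big).$$
Each of these eight letters without a level index denotes the weighted sum, for example $K=\sum_\ell4^{-\ell}K_\ell$. Let $S=G+K$ and $t=E/S$. The hard function is
$$f=\xi W+U-V+\Theta,\qquad\Theta=G-S(1-t)_+^2+\xi\sigma(2t)(P+tQ),\tag{15}$$
with $\Theta=0$ where $S=0$.

**Elementary properties.** We have $G_\ell,K_\ell\in[0,1]$. The function $E$ is nondecreasing in $r$ and nonincreasing in $p,\theta$. The function $K$ has the opposite monotonicity.

Since $G_\ell\ge1/3$ for $\theta\le1$, and $e_1(D_\ell,\theta)\le\psi(\theta)\le G_\ell$,
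$$E\le\bar tG\quad\text{with }\bar t=27R^2+12,\qquad|P|,\,Q\le CG.\tag{16}$$

Let $K^\circ$ be $K$ with every $o_i$ replaced by $1$; it depends only on $q$. Lemma 2(a) shows that
$$s_i>0,\ o_i<1\quad\Longrightarrow\quad\bar\sigma(\theta)=1,\quad r_i>\frac1{2\sqrt n},\quad\Phi_T(p_i/r_i)\ge\frac1{12}.\tag{17}$$
Therefore $0\le K^\circ-K\le48E$.

**Smoothness.** The functions $G,K,E,P,Q$ have $C$-Lipschitz gradients. A nonnegative function $F$ with this property satisfies $\|\nabla F\|^2\le CF$. Applying this also to $P+CG$, we see that all five gradients are $O(\sqrt S)$.

On $\{S>0\}$ it follows that $\|\nabla t\|\le C/\sqrt S$ and that $\nabla t$ has local Lipschitz constant at most $C/S$. So $\nabla\Theta$ is locally $C$-Lipschitz there. Moreover, $\Theta=O(S)$ and $\nabla\Theta=O(\sqrt S)$. Hence $\nabla\Theta$ is globally $C$-Lipschitz and vanishes where $S=0$.

Thus $f$ is the bilinear part of $\xi W$ plus a function with $C$-Lipschitz gradient. Where $S=0$, the PL inequalities below reduce to those for $W,U,V$, so we assume $S>0$.

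**Derivatives of $\Theta$.** Put
$$\pi=\frac\xi S\big[2\sigma'(2t)(P+tQ)+\sigma(2t)Q\big].$$
Then $\pi=0$ for $t\le\frac14$, and $\pi=\xi Q/S\ge0$ for $t\ge\frac12$. For small $\xi$, (16) gives $|\pi|\le1/(32\bar t)$. Regarding $\Theta$ as a function of $G,K,E,P,Q$, we have
$$\lambda:=\Theta_E=2(1-t)_++\pi,\qquad-\Theta_K=(1-t^2)_++t\pi,\qquad\Theta_G=\min\{t,1\}^2-t\pi.$$
It follows that
$$(1-t)_+\le\lambda\le3,\qquad\frac\lambda4\le-\Theta_K\le\max\{1,t\}\lambda,\qquad\Theta_G\ge0,\qquad\Theta_G\ge\frac1{32}\ \text{ if }t\ge\frac14.\tag{18}$$

### 6.4. The PL condition for the minimizing player

**Lemma 4.** *We have $h=\xi\min_xW-V-K^\circ$, and $f-h\le CT\|\nabla_Xf\|^2$.*

*Proof.* For small $\xi$, (16) gives $|\xi\sigma(2t)(P+tQ)|\le S\min\{t,1\}$. Hence $0\le\Theta+K\le3E$. With $h$ given by the stated formula,
$$0\le f-h\le\tfrac\xi2\|\nabla_xW\|^2+U+51E.$$
The difference vanishes when $x$ minimizes $W$, $p=0$ and all $\theta_\ell=2$. So the formula for $h$ is correct.

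The vector $\nabla_x\Theta$ vanishes for $t\le\frac14$ and is $O(\sqrt S)$ otherwise. Therefore $\|\nabla_xW\|^2\le C\|\nabla_xf\|^2+CE$.

Next, every coordinate $\zeta$ of $(p,\theta)$ satisfies
$$-\nabla_\zeta f\ge\zeta_-+\lambda|\nabla_\zeta E|+\tfrac12\Theta_G|\nabla_\zeta G|+\begin{cases}\xi\eta\,\sigma(2t)\,\omega_\ell O(x_\ell)|\psi'(\theta_\ell)|,&\zeta=\theta_\ell,\\0,&\text{otherwise.}\end{cases}\tag{19}$$
Indeed, by monotonicity and (18), the only terms that can have the wrong sign come from differentiating $\omega_\ell$ and $\omega_{\ell+1}$. These terms are $O(\xi)$ and vanish unless $t>\frac14$ and $\frac12<\theta_\ell<1$. In that region $\Theta_G|\nabla_{\theta_\ell}G|\ge1/48$, which absorbs them.

By (19), $U\le\|\nabla_Xf\|^2$. It remains to prove $E\le CT\|\nabla_Xf\|^2$. By (19) and Lemma 2(c), this holds whenever $\lambda\ge c$, and in particular for $t\le\frac12$.

Let $t>\frac12$. By (16), the numbers $E,G,S$ are then comparable. Let $\ell$ be the first level with $\theta_\ell<1$, and let $G_<$ be the part of $G$ from earlier levels (all levels if there is no such $\ell$). On those levels $(G_{\ell'}')^2=\frac43G_{\ell'}$, so (19) gives $\|\nabla_Xf\|^2\ge cG_<$. This settles the case $G_<\ge G/2$.

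Otherwise $4^{-\ell}\ge3G/8\ge cS$. It is then enough to show that $\lambda\ge c$ or that the level-$\ell$ block of $\nabla_Xf$ has norm at least $c/\sqrt T$. If $\theta_\ell\le-1$ or $\theta_\ell\ge\frac12$, the latter follows from (19). In the remaining case $\omega_\ell=\sigma(2t)=1$, and there are three possibilities.

- If $O(x_\ell)=1$, the last term of (19) is at least $\xi\eta/6$.
- If $Z(x_\ell,y_\ell)=1$, then $\lambda\ge\xi Q/S\ge\xi\eta4^{-\ell}/S\ge c$.
- Otherwise Lemma 3(b) applies to $\nabla_{x_\ell}f=\xi\nabla_x(W+\phi+\eta\psi(\theta_\ell)O+\eta tZ)$, provided $\eta\bar t\le\eta_0$. ∎

### 6.5. The PL condition for the maximizing player

**Lemma 5.** *We have $g=\xi\max_yW+U+G+\xi P$, and $g-f\le C(\|\nabla_yf\|^2+n\|\nabla_qf\|^2)$.*

*Proof.* With $g$ given by the stated formula,
$$g-f=\Big[\frac\xi{2\beta}\|\nabla_yW\|^2-\xi\sigma(2t)tQ\Big]+V+\big[S(1-t)_+^2+\xi\bar\sigma(2t)P\big].$$
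For small $\eta$, Lemma 3(a) shows that the first bracket lies in $[0,C\|\nabla_yW\|^2]$ and that $\|\nabla_yf\|\ge\frac\xi2\|\nabla_yW\|$. For small $\xi$, the second bracket lies in $[0,2S(1-t)_+^2]$.

Write $\nabla_qf=F-\nabla V$, where $F=\lambda\nabla_qE+\Theta_K\nabla_qK$. Then
$$V=\tfrac12\|\nabla V\|^2\le\|\nabla_qf\|^2+C\lambda^2S.$$
The formula for $\lambda$ gives $\lambda^2S\le CS(1-t)_+^2+CQ$, and $Q\le C\|\nabla_yW\|^2$. Since $\lambda\ge1-t$, the inequality of the lemma will follow from
$$\|\nabla_qf\|^2\ge c\lambda^2S/n\qquad\text{for }t<1.\tag{20}$$
Then the formula for $g$ is also correct. Indeed, $f\to-\infty$ as $\|Y\|\to\infty$, so a maximizer exists, and the inequality forces $g-f=0$ there.

We now prove (20). As functions of $r$, both $E$ and $K$ are nonnegative, and their gradients have Lipschitz constants independent of $R$. Hence $\|F\|\le(A-1)\lambda\sqrt S$ with $A\ge1$ independent of $R$. Fix $R=200A$. We may assume $\|\nabla_qf\|\le\lambda\sqrt S$, and then
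$$\|\nabla V\|\le A\lambda\sqrt S.\tag{21}$$
The level-$\ell$ block of $\nabla V$ is $\chi_\ell(q_\ell)_+-(q_\ell)_-$, where $\chi_\ell=(1-R/\|(q_\ell)_+\|)_+$. Its norm is at least $R\chi_\ell$.

On a level with $\|q_\ell\|\le2R$ we have $r=q$. There, monotonicity and (18) give
$$F_{\ell,i}\ge\frac\lambda{4\sqrt n}\,s_{i-1}o_{i-1}|\psi'(\sqrt nq_i)|+\lambda\nabla_{q_{\ell,i}}E,\tag{22}$$
and both terms are nonnegative.

Call a level *complete* if $\|q\|\le2R$ and, for every $i\ge1$, $\sqrt nq_i\ge1$ and $o_i=1$. Let $\ell$ be the first incomplete level. Denote sums over earlier levels by the subscript $<$, and sums over the remaining levels by $\ge$. If all levels are complete, the latter sums are empty.

On an earlier level $\ell'$ we have $s_0=D_{\ell'}=1$. Thus
$$K_{\ell'}=\frac1n\sum_i\psi(\sqrt nq_i),\qquad E_{\ell'}\ge12\psi(\theta)\ge2G_{\ell'}.$$
From $2G_<\le E<S$ we get $S<2K_<+2(G+K)_\ge$. Since $2(G+K)_\ge\le6\cdot4^{-\ell}$, one of the following cases occurs.

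*Case 1: $K_<\ge S/4$.* Consider the coordinates of earlier levels with $q_i\le2/\sqrt n$. By (22), the restriction of $F$ to them has squared norm at least $\lambda^2K_</48\ge\lambda^2S/192$. By (21), the restriction of $\nabla V$ has squared norm at most
$$4\sum_{\ell'}4^{-\ell'}\chi_{\ell'}^2\le4A^2\lambda^2S/R^2=\lambda^2S/10^4.$$
This gives (20).

*Case 2: the level $\ell$ exists and $4^{-\ell}\ge S/12$.* By (21), the level-$\ell$ block of $\nabla V$ has norm at most $4A\lambda$. Hence $\|q_\ell\|\le2R$ and $\chi_\ell\le\lambda/50$. Take the first $i$ with $\sqrt nq_i<1$ or $o_i<1$. Then $s_{i-1}=o_{i-1}=1$, and we use (22).

- If $\sqrt nq_i<-1$, then $\nabla_{q_{\ell,i}}f\ge1/\sqrt n$.
- If $-1\le\sqrt nq_i<1$, then $\nabla_{q_{\ell,i}}f\ge(\frac1{24}-\frac1{50})\lambda/\sqrt n$.
- If $\sqrt nq_i\ge1$ and $o_i<1$, then (17) and Lemma 2(b) give $\nabla_{q_{\ell,i}}E\ge q_i/12$. So $\nabla_{q_{\ell,i}}f\ge(\frac1{12}-\frac1{50})\lambda q_i$.

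In each case the component is at least $\lambda/(50\sqrt n)$, and (20) follows. ∎

For small $\xi$ we have $\xi|P|\le G/2$, so $g\ge G/2\ge0$. Also $g=0$ at $x=0$, $p=0$, $\theta_\ell=2$, and $h=0$ at $y=0$, $q_{\ell,i}=2/\sqrt n$. Thus a saddle point exists, and
$$g^*=0,\qquad g(0)-h(0)\le1.$$
Since $G$ vanishes on $X^*$,
$$\theta_J=0\quad\Longrightarrow\quad g(X)\ge\tfrac12\,4^{-J},\quad\operatorname{dist}^2(X,X^*)\ge4^{1-J}.\tag{23}$$

### 6.6. The order in which coordinates are discovered

Let $N_0=nT/4$. Give each coordinate an integer label:
$$\tau(\theta_\ell)=\ell N_0,\qquad\tau(q_{\ell,i})=\min\{(\ell-1)N_0+(i-1)T/2,\ \ell N_0\},\qquad\tau(p_{\ell,i,j})=\tau(q_{\ell,i})+j,$$
$$\tau(x^j_{\ell,i})=(\ell-1)N_0+(j-1)(n+2)+i+1,\qquad\tau(y^j_{\ell,i})=\tau(x^j_{\ell,i-1}).$$

**Lemma 6.** *Let $k\ge0$, and suppose all coordinates with labels above $k$ vanish. Then $\nabla_Yf$ is supported on labels at most $k$, and $\nabla_Xf$ on labels at most $k+1$.*

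*Proof.* If $D_\ell>0$, then some $q_{\ell,i}$ with $i>n/2$ is nonzero. If $O(x_\ell)>0$, then some $v_j$ of level $\ell$ with $j>T/2$ is nonzero. Either event implies $k\ge\ell N_0$.

We have $\sigma(0)=\sigma'(0)=\psi'(-2)=0$ and $\nabla e_T(0,p)=0$. The cutoffs, $Z$, $U$, $V$, the squares in $W$ and the terms $a|a|$ in $\phi$ all have zero derivative in a vanishing coordinate. So the derivative of $f$ in a vanishing coordinate can be nonzero only in the following situations.

- For $\theta_\ell$: $D_\ell>0$ or $O(x_\ell)>0$.
- For $q_{\ell,1}$: $\ell=1$ or $D_{\ell-1}>0$.
- For $q_{\ell,i}$ with $i\ge2$: $o_{i-1}>0$. This requires $\theta_\ell\ne0$ or $p_{\ell,i-1,j}\ne0$ for some $j\ge T/2$. Otherwise $\Phi_T(2\sqrt np_{\ell,i-1})\ge\frac12$ and $o_{i-1}=0$.
- For $p_{\ell,i,j}$: $q_{\ell,i}\ne0$, and in addition $j=1$ or $p_{\ell,i,j-1}\ne0$.
- For $y^j_{\ell,i}$: $x^j_{\ell,i-1}\ne0$ or $x^j_{\ell,i}\ne0$.
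- For $x^j_{\ell,i}$, through $B$: $y^j_{\ell,i}\ne0$ or $y^j_{\ell,i+1}\ne0$.
- For $x^j_{\ell,0}$, through $\phi$: $x^{j-1}_{\ell,n+1}\ne0$ if $j\ge2$; and $\ell=1$ or $\theta_{\ell-1}\ne0$ if $j=1$.

In each situation the label is at most $k$ for a coordinate of $Y$, and at most $k+1$ for a coordinate of $X$. ∎

### 6.7. Theorem 4

A deterministic method chooses each call, its query point and the final output as arbitrary functions of the earlier answers.

> **Theorem 4.** There are absolute constants $C_0,c_0>0$ with the following property. Let $\min\{\kappa_1,\kappa_2,\nu\}\ge C_0$ and $0<\varepsilon\le C_1/16$. For every integer $\mathcal B$ there is a dimension in which every deterministic method has a function $f$ satisfying (1), (2) and $g(0)-h(0)\le C_1$ for which the following holds. If the method makes at most $\mathcal B$ calls in total and fewer than
> $$c_0\,\kappa_1\min\{\nu,\kappa_2\}\ln\frac{C_1}\varepsilon$$
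> outer calls, then its output satisfies $g(\hat x)-g^*>\varepsilon$ and $\operatorname{dist}^2(\hat x,X^*)>\varepsilon/L_{11}$.

*Proof.* In (15), use $\sqrt n\,y$ as the variable in place of $y$. By Section 6.3 and Lemmas 4 and 5, there is an absolute $\bar C\ge1$ such that the resulting function satisfies (1), (2) with
$$(L_{11},L_{12},L_{22},\mu_1,\mu_2)=\Big(\bar C,\ \bar C\sqrt n,\ \bar C,\ \frac1{\bar CT},\ \frac1{\bar Cn}\Big).$$

Now return to the prescribed constants. Let $T$ and $n$ be the largest even integers not exceeding $\kappa_1/\bar C^2$ and $\min\{\nu,\kappa_2\}/\bar C^2$, respectively. Let $J=\lfloor\log_4(C_1/\varepsilon)\rfloor-1$. Replace $f(X,Y)$ by $C_1f(aX,bY)$, where
$$a^2=\frac{L_{11}}{\bar CC_1},\qquad b^2=\frac{\bar Cn\mu_2}{C_1}.$$
The new Lipschitz constants are $L_{11}$, $\bar Cn\sqrt{L_{11}\mu_2}\le L_{12}$ and $\bar C^2n\mu_2\le L_{22}$. The new PL constants are $L_{11}/(\bar C^2T)\ge\mu_1$ and $\mu_2$. For a suitable $c_0$, the bound in the theorem is at most $JN_0$.

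Write this function in orthonormal coordinates. Give the method $f(\mathsf U^\top X,\mathsf V^\top Y)$, where $\mathsf U,\mathsf V$ have orthonormal columns and $\mathcal B+1$ more rows than columns. This preserves (1), (2) and the initial gap.

The columns are chosen during the run. Those with label $0$ are chosen at the start. At the $k$-th outer call, choose those with label $k$. Make them orthogonal to the earlier columns and to all points queried so far, including the current one. At the end, choose the remaining columns orthogonal to the earlier columns, all queries and the output.

At the $k$-th outer call, all coordinates with labels at least $k$ vanish. At any inner call made when exactly $k$ outer calls have occurred, all coordinates with labels above $k$ vanish. By Lemma 6, every answer depends only on columns already chosen. So the run is consistent with the final matrices.

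After fewer than $JN_0=\tau(\theta_J)$ outer calls, the output has $\theta_J=0$. Since $C_14^{-J}\ge4\varepsilon$, both claims follow from (23). ∎

**Corollary.** *Let $\kappa_1\ge C_0$, $C_0\le\nu\le\kappa_2$ and $\varepsilon\le C_1/16$, and let the initial gap $g(x_0)-h(y_0)$ be at most $C_1$. Among deterministic methods whose total number of calls is bounded independently of the dimension, the optimal number of outer calls for reaching $g(\hat x)-g^*\le\varepsilon$ is*
$$\Theta\Big(\kappa_1\nu\ln\frac{C_1}\varepsilon\Big)=\Theta\Big(\frac{L_{12}}{\mu_1}\sqrt{\frac{L_{11}}{\mu_2}}\,\ln\frac{C_1}\varepsilon\Big).$$
*For $L_{11}=L_{12}=L_{22}$ this equals $\Theta(\kappa_1\sqrt{\kappa_2}\ln(C_1/\varepsilon))$.*

*Proof.* The upper bound is Theorem 3, with $\gamma$ determined by (10). Theorem 1 bounds its inner calls independently of the dimension. The lower bound is Theorem 4. ∎

## 7. Numerical comparison of the estimates

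The table shows the coefficients of the logarithm in (5) and in Theorem 3 for $\kappa_1=128$. The second row corresponds to Example 3. These are values of the proved bounds; no experiments were run.

| $\nu^2$ | $\kappa_1(1+\nu^2)$, from [1] | $3m(2\kappa_1+1)$, from Theorem 3 |
|---|---|---|
| $10^2$ | 12 928 | 22 359 |
| $1372$ | 175 744 | 80 955 |
| $10^4$ | 1 280 128 | 218 193 |
| $10^6$ | 128 000 128 | 2 181 159 |

The new coefficient is the smaller one once $\nu$ exceeds about 17, and the ratio then grows linearly in $\nu$.

The optimality proved here concerns outer calls. In Example 1, our scheme makes $\kappa_1\kappa_2^{3/2}$ inner calls up to logarithms. This is fewer than the $\kappa_1\kappa_2^2$ of [1] but more than the $\kappa_1\kappa_2$ of [5]. We do not know whether one method can attain $\kappa_1\sqrt{\kappa_2}$ outer and $\kappa_1\kappa_2$ inner calls together. The exact order for $\nu>\kappa_2$ and the lower bound for randomized methods also remain open.
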